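\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{A short proof of asymptotic normality for estimators of Zipf's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponent in Zipf's law can be estimated from the number of distinct words in a text and from related counts. Chebunin and Kovalevskii deduced the asymptotic normality of such estimators from several limit theorems for the infinite urn scheme, one of them functional. We give a self-contained proof in which these theorems are replaced by Lindeberg's theorem and a one-line inequality. We also correct one of the limiting variances.
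\end{abstract}

\section{Introduction}

According to Zipf's law (Zipf, 1949), the $i$th most common word of a text has frequency roughly proportional to $i^{-1/\theta}$, where $\theta\in(0,1)$. The usual model treats the vocabulary as an infinite row of urns and the text as $n$ balls thrown independently, with probabilities $p_1\ge p_2\ge\ldots>0$ that sum to one. Two conditions on these probabilities will appear:
\begin{equation}\label{power}
p_i=ci^{-1/\theta}(1+o(i^{-1/2})),\qquad c>0,
\end{equation}
and the weaker condition
\begin{equation}\label{regular}
p_i=i^{-1/\theta}L_0(i),\qquad L_0\ \text{slowly varying}.
\end{equation}
Condition (\ref{regular}) is in force throughout.

Write $J_i(n)$ for the number of balls that land in urn $i$, and put
\[
S_n(f)=\sum_{i=1}^\infty f(J_i(n)).
\]
The choices $f(j)=\I(j>0)$, $\I(j\text{ is odd})$ and $\I(j=k)$, $k\ge1$, give the number $R_n$ of occupied urns, the number $U_n$ of urns with an odd count, and the number $R_{n,k}$ of urns with count $k$. Below, $f$ is always a finite linear combination of these indicators. Thus $f$ is bounded, $f(0)=0$, and $f^2$ is again such a combination.

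Karlin (1967) found the asymptotic means and variances of $R_n$, $U_n$ and $R_{n,k}$, and proved SLLNs and CLTs for them. Functional CLTs are due to Chebunin \& Kovalevskii (2016) and Durieu \& Wang (2016), and for general weighted sums to Garza \& Wang (2024). Consistent estimators of $\theta$ were given by Zakrevskaya \& Kovalevskii (2001) and Ohannessian \& Dahleh (2012).

Chebunin \& Kovalevskii (2017), cited below as CK, proved that these and similar estimators are asymptotically normal. This is the content of their Theorems 1--3 and Corollaries 1 and 2, which we reprove under the same numbers. Their argument quotes Karlin's moment asymptotics, his SLLNs, his three CLTs, a comparison of means from Gnedin, Hansen \& Pitman (2007), and their own functional CLT.

The difficulty in these limit theorems is that the $J_i(n)$ are dependent. A Poisson number of balls makes the counts independent, but one must then return to exactly $n$ balls. The shortest way back that we know of is that of Barbour \& Gnedin (2009, Lemma 2.1). They remove the most probable urns by a Chernoff bound, and apply a total variation inequality of Le Cam and Michel to the others. Their lemma concerns the $R_{n,k}$ and does not include $U_n$. Also, total variation alone does not control expectations, which enter the hypotheses of CK.

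We borrow their idea of removing the first urns, but remove so few that no probabilistic estimate is needed. For the remaining urns we use only that the law with $n$ balls is {\it at most} $1+o(1)$ times the Poisson law. This is inequality (\ref{key}), and it follows from independence and Stirling's formula. It transfers both the CLT and the mean, for all $f$ at once. No SLLN, no variance computation for fixed $n$, and no multivariate or functional limit theorem is required.

The inequality itself is known: see Antonelli \& Regoli (2005) and, for sharper multinomial forms, D\"umbgen, Samworth \& Wellner (2021, Section 3). Our point is that it can replace everything listed above. The routine steps follow earlier work and are written out in full. Lemma \ref{sums} uses Karlin's integral representation as in Lemmas 1 and 2 of CK, and the estimators are linearized as in CK.

Two statements of CK (we refer to the arXiv version) need amending. In Corollary 1 the solution has to be a consistent one, as their proof takes for granted. In Theorem 2 their variance is affected by a sign error. We justify both changes where they occur. Their auxiliary functional CLT is neither used nor reproved.

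Section 2 treats implicit estimators, for which $c$ is a known function of $\theta$. Section 3 treats explicit estimators, which do not involve $c$. The Appendix proves the one limit theorem that both sections use.

Let $\alpha(x)=\#\{i: p_i\ge 1/x\}$. We use two textbook facts (Bingham, Goldie \& Teugels, 1987, Theorems 1.5.12 and 1.5.6). First, $\alpha$ is the generalized inverse of the function $y\mapsto 1/p_{\lceil y\rceil}$, which varies regularly with index $1/\theta$, so $\alpha$ varies regularly with index $\theta$. In particular $\alpha(n)=n^{\theta+o(1)}$. Second, Potter's bound holds: for fixed $\gamma\in(\theta,1)$ and all large $x$,
\begin{equation}\label{potter}
\alpha(ux)\le 2u^{\gamma}\alpha(x),\qquad u\ge1.
\end{equation}
The symbol $\Rightarrow$ stands for weak convergence as $n\to\infty$, and $\N_{0,\sigma^2}$ for the centred normal law with variance $\sigma^2$. An estimator that is undefined on an event of vanishing probability may be given any value there.

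\section{Implicit estimators from a single statistic}

We start with an arbitrary statistic $S_n$. Let $l(t,n)>0$ be slowly varying in $n$ for each $t\in(0,1)$, so that $m_n=n^\theta l(\theta,n)\to\infty$. Suppose that
\begin{equation}\label{abstract}
\frac{S_n-m_n}{\sqrt{m_n}}\Rightarrow\N_{0,\sigma^2}.
\end{equation}
This is weaker than the hypotheses of CK, which include $\E S_n=m_n+o(\sqrt{\E S_n})$, $\Var S_n/\E S_n\to\sigma^2$ and $(S_n-\E S_n)/\sqrt{\Var S_n}\Rightarrow\N_{0,1}$. Indeed, the first of these forces $\E S_n\sim m_n$, and (\ref{abstract}) follows.

\begin{Theorem}\label{Th1}
Assume (\ref{abstract}). Let $\theta_n^*$ solve $S_n=n^tl(t,n)$ for $t$, and suppose that
\[
\widetilde l_n=\frac{\ln l(\theta_n^*,n)-\ln l(\theta,n)}{(\theta_n^*-\theta)\ln n}\stackrel{p}{\to}0,
\]
where $0/0=0$. Then $\ln n\,\sqrt{S_n}\,(\theta_n^*-\theta)\Rightarrow\N_{0,\sigma^2}$.
\end{Theorem}

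{\it Proof.} By (\ref{abstract}), $S_n/m_n\stackrel{p}{\to}1$. Taking logarithms in the equation, we get
\[
(1+\widetilde l_n)\ln n\,\sqrt{S_n}\,(\theta_n^*-\theta)
=\sqrt{S_n}\,\ln\frac{S_n}{m_n}
=(1+o_p(1))\frac{S_n-m_n}{\sqrt{m_n}},
\]
and Slutsky's lemma applies. \eop

We now verify (\ref{abstract}) for the urn statistics. For a Poisson variable $\xi_\lambda$ with mean $\lambda$, put
\[
g_f(\lambda)=\E f(\xi_\lambda),\qquad
v_f(\lambda)=\Var f(\xi_\lambda)=g_{f^2}(\lambda)-g_f(\lambda)^2 .
\]
Let $\mathcal G$ be the linear span of the functions $1-e^{-b\lambda}$ and $\lambda^je^{-b\lambda}$, where $b>0$ and $j=1,2,\ldots$ It is closed under multiplication. For $g\in\mathcal G$ define
\[
K(g)=\int_0^\infty g'(\lambda)\lambda^{-\theta}\,d\lambda
=\theta\int_0^\infty g(\lambda)\lambda^{-\theta-1}\,d\lambda .
\]
All constants in the paper come from the two gamma integrals
\begin{equation}\label{gamma}
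K(1-e^{-b\lambda})=\Gamma(1-\theta)b^\theta,\qquad
K(\lambda^je^{-b\lambda})=\theta\,\Gamma(j-\theta)b^{\theta-j}.
\end{equation}
For an indicator $f$ we have $v_f=g_f(1-g_f)$. Writing $\pi_k=\lambda^ke^{-\lambda}/k!$, we obtain the following table. Its $g_f$ column also shows that $g_f,v_f\in\mathcal G$ for every $f$.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c|c|c}
S_n(f)&g_f&v_f&K(g_f)&K(v_f)/K(g_f)\\ \hline
R_n&1-e^{-\lambda}&e^{-\lambda}-e^{-2\lambda}&\Gamma(1-\theta)&2^\theta-1\\
U_n&\frac{1-e^{-2\lambda}}2&\frac{1-e^{-4\lambda}}4&2^{\theta-1}\Gamma(1-\theta)&2^{\theta-1}\\
R_{n,k}&\pi_k&\pi_k-\pi_k^2&\frac{\theta\Gamma(k-\theta)}{k!}&
1-\frac{2^\theta\Gamma(2k-\theta)}{2^{2k}k!\,\Gamma(k-\theta)}
\end{array}
\]

\begin{Lemma}\label{sums}
For $g\in\mathcal G$ we have $\sum_i g(np_i)/\alpha(n)\to K(g)$. Under (\ref{power}),
\[
\sum_i g(np_i)=K(g)(cn)^\theta+o(n^{\theta/2}).
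\]
\end{Lemma}

{\it Proof.} We have $g(0)=0$, and $g'$ is bounded and decays exponentially. By Fubini's theorem,
\begin{equation}\label{fubini}
\sum_i g(np_i)=\sum_i\int_0^{np_i}g'(\lambda)\,d\lambda
=\int_0^\infty g'(\lambda)\,\alpha(n/\lambda)\,d\lambda .
\end{equation}
The ratio $\alpha(n/\lambda)/\alpha(n)$ tends to $\lambda^{-\theta}$. For large $n$ it is at most $2\max(1,\lambda^{-\gamma})$, by (\ref{potter}) and monotonicity. Dominated convergence gives the first claim.

Under (\ref{power}), $(c/p_i)^\theta=i+o(\sqrt i)$. For large $x$ and $i=\alpha(x)$ we have $(c/p_i)^\theta\le(cx)^\theta<(c/p_{i+1})^\theta$, so $(cx)^\theta=i+o(\sqrt i)$. Hence
\[
\alpha(x)=(cx)^\theta+x^{\theta/2}r(x),\qquad r(x)\to0\ \text{ as }x\to\infty .
\]
The function $r$ is bounded on $(0,\infty)$, because $0\le\alpha(x)\le x$. Its contribution to (\ref{fubini}) is $n^{\theta/2}\int_0^\infty g'(\lambda)\lambda^{-\theta/2}r(n/\lambda)\,d\lambda$, which is $o(n^{\theta/2})$ by dominated convergence. \eop

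Put $\mu_n(f)=\sum_i g_f(np_i)$. Theorem \ref{Th4} in the Appendix, for which only the first claim of Lemma \ref{sums} is needed, says that
\begin{equation}\label{clt}
\frac{S_n(f)-\mu_n(f)}{\sqrt{\alpha(n)}}\Rightarrow\N_{0,K(v_f)},\qquad
\E S_n(f)=\mu_n(f)+o(\sqrt{\alpha(n)}).
\end{equation}

\begin{Corollary}\label{cor1}
Assume (\ref{power}) with $c=c(\theta)$, where $c(\cdot)$ is a known positive differentiable function on $(0,1)$. Each of the equations
\[
R_n=\Gamma(1-t)(c(t)n)^t,\qquad U_n=2^{t-1}\Gamma(1-t)(c(t)n)^t,
\]
\[
R_{n,k}=\frac{t\,\Gamma(k-t)}{k!}(c(t)n)^t
\]
has a solution that tends to $\theta$ in probability. Any such solutions $\theta^*_{n,R}$, $\theta^*_{n,U}$, $\theta^*_{n,k}$ satisfy
\[
\ln n\,\sqrt{R_n}\,(\theta^*_{n,R}-\theta)\Rightarrow\N_{0,2^\theta-1},\qquad
\ln n\,\sqrt{U_n}\,(\theta^*_{n,U}-\theta)\Rightarrow\N_{0,2^{\theta-1}},
\]
\[
\ln n\,\sqrt{R_{n,k}}\,(\theta^*_{n,k}-\theta)\Rightarrow\N_{0,\sigma^2},\qquad
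\sigma^2=1-\frac{2^\theta\Gamma(2k-\theta)}{2^{2k}k!\,\Gamma(k-\theta)}.
\]
\end{Corollary}

{\it Proof.} Each equation has the form $S_n=n^tl(t)$, where $S_n=S_n(f)$, the function $l$ is positive and differentiable, and $m_n=n^\theta l(\theta)=K(g_f)(cn)^\theta$. Lemma \ref{sums} and (\ref{clt}) give (\ref{abstract}) with the variance $K(v_f)/K(g_f)$ listed in the table.

In particular $\ln S_n/\ln n\stackrel{p}{\to}\theta$. For each small $\varepsilon>0$, the function $n^tl(t)-S_n$ therefore changes sign on $[\theta-\varepsilon,\theta+\varepsilon]$ with probability tending to one. So a solution nearest to $\ln S_n/\ln n$ is consistent. For any consistent solution, differentiability of $\ln l$ at $\theta$ gives $\widetilde l_n=O_p(1/\ln n)$, and Theorem \ref{Th1} applies. \eop

Consistency is automatic if the solution is unique. It is also automatic if the solution stays in a compact subset of $(0,1)$, since $\theta_n^*\ln n=\ln S_n-\ln l(\theta_n^*)$. In general the requirement cannot be dropped. For the exact Zipf law, $c(t)=1/\zeta(1/t)$, and for $k\ge2$ the right side of the third equation tends to $0$ as $t\uparrow1$. With probability tending to one it exceeds $R_{n,k}>0$ at $t=\theta+\varepsilon$, and then there is a further solution in $(\theta+\varepsilon,1)$.

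\section{Explicit estimators from a pair of statistics}

When $c$ is unknown, it can be eliminated by taking a ratio. Let $h$ be one of the three indicators. By (\ref{clt}) and Lemma \ref{sums}, $S_n(h)/\alpha(n)\stackrel{p}{\to}K(g_h)>0$. Applying (\ref{clt}) to $f$ and using Slutsky's lemma, we see that
\begin{equation}\label{ratio}
\frac{S_n(f)}{\sqrt{S_n(h)}}\Rightarrow\N_{0,K(v_f)/K(g_h)}
\qquad\text{whenever}\quad \E S_n(f)=o(\sqrt{\alpha(n)}).
\end{equation}
Both theorems of this section are cases of (\ref{ratio}), so only the variances remain to be computed.

\begin{Theorem}\label{Th2}
Suppose that $\E R_{n,1}-\theta\,\E R_n=o(\sqrt{\alpha(n)})$. Then
\[
\sqrt{R_n}\left(\frac{R_{n,1}}{R_n}-\theta\right)\Rightarrow\N_{0,\sigma_0^2},\qquad
\sigma_0^2=\theta(1-\theta)(1-2^{\theta-2}).
\]
\end{Theorem}

{\it Proof.} Take $f(j)=\I(j=1)-\theta\,\I(j>0)$ and $h(j)=\I(j>0)$. The covariance of $\I(\xi_\lambda=1)$ and $\I(\xi_\lambda>0)$ is $\lambda e^{-\lambda}-\lambda e^{-\lambda}(1-e^{-\lambda})=\lambda e^{-2\lambda}$. Hence
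\[
v_f=\lambda e^{-\lambda}-\lambda^2e^{-2\lambda}-2\theta\lambda e^{-2\lambda}
+\theta^2(e^{-\lambda}-e^{-2\lambda}).
\]
By (\ref{gamma}),
\[
\frac{K(v_f)}{K(g_h)}=\theta-\theta(1-\theta)2^{\theta-2}-\theta^22^\theta+\theta^2(2^\theta-1),
\]
which equals $\sigma_0^2$. \eop

CK give the larger value $\theta((9\theta-1)2^{\theta-2}+1-\theta)=\sigma_0^2+\theta^22^{\theta+1}$. The whole difference comes from one sign. The limiting normalized covariance of $R_n$ and $R_{n,1}$ is $K(\lambda e^{-2\lambda})=\theta2^{\theta-1}\Gamma(1-\theta)>0$, whereas their Corollary 3 has the negative of this number.

\begin{Theorem}\label{Th3}
Let $k\ge1$, and suppose that $(k-\theta)\E R_{n,k}-(k+1)\E R_{n,k+1}=o(\sqrt{\alpha(n)})$. Then
\[
\sqrt{R_{n,k}}\left(\frac{kR_{n,k}-(k+1)R_{n,k+1}}{R_{n,k}}-\theta\right)\Rightarrow\N_{0,\sigma_k^2},
\]
where, with $\mathrm B$ denoting the beta function,
\[
\sigma_k^2=(k-\theta)(2k+1-\theta)-\frac{2k-\theta+\theta^2}{k\,2^{2k+2-\theta}\,\mathrm B(k-\theta,k)}.
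\]
\end{Theorem}

{\it Proof.} Take $f(j)=(k-\theta)\I(j=k)-(k+1)\I(j=k+1)$ and $h(j)=\I(j=k)$. Since $(k+1)K(\pi_{k+1})=(k-\theta)K(\pi_k)$, we have
\[
K(g_{f^2})=(k-\theta)^2K(\pi_k)+(k+1)^2K(\pi_{k+1})=(k-\theta)(2k+1-\theta)K(\pi_k).
\]
Next, $g_f=(k-\theta-\lambda)\pi_k$. The gamma law with shape $s=2k-\theta$ and rate $2$ has mean $k-\theta/2$ and variance $s/4$, so
\[
K(g_f^2)=\frac{\theta}{(k!)^2}\int_0^\infty(k-\theta-\lambda)^2\lambda^{s-1}e^{-2\lambda}\,d\lambda
=\frac{\theta\,\Gamma(s)}{(k!)^2\,2^s}\cdot\frac{s+\theta^2}4 .
\]
Subtracting and dividing by $K(\pi_k)=\theta\Gamma(k-\theta)/k!$ gives $\sigma_k^2$. \eop

\begin{Corollary}\label{cor2}
Condition (\ref{power}) implies the hypotheses of Theorems \ref{Th2} and \ref{Th3}.
\end{Corollary}

{\it Proof.} The table shows that $K(g_f)=0$ for both choices of $f$. By Lemma \ref{sums} and (\ref{clt}), $\E S_n(f)=o(n^{\theta/2})$, while $\alpha(n)\sim(cn)^\theta$. \eop

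\section*{Appendix: A Central Limit Theorem}

It remains to prove (\ref{clt}). For large $n$ put
\[
Z_n=\frac{S_n(f)-\mu_n(f)}{\sqrt{\alpha(n)}},\qquad V=K(v_f).
\]

\begin{Theorem}\label{Th4}
Under (\ref{regular}), $Z_n\Rightarrow\N_{0,V}$ and $\E Z_n\to0$.
\end{Theorem}

{\it Proof.} Let $\Pi_1,\Pi_2,\ldots$ be independent Poisson variables with means $np_1,np_2,\ldots$ Take $M=\lceil\ln n\rceil$, so that $M\to\infty$ and $M=o(\sqrt{\alpha(n)})$, and put
\[
X_n=\sum_{i>M}\frac{f(J_i(n))-g_f(np_i)}{\sqrt{\alpha(n)}},\qquad
Y_n=\sum_{i>M}\frac{f(\Pi_i)-g_f(np_i)}{\sqrt{\alpha(n)}} .
\]
Each urn contributes at most $\delta_n=2\sup|f|/\sqrt{\alpha(n)}$ in absolute value. Thus $|Z_n-X_n|\le M\delta_n\to0$, and it suffices to treat $X_n$.

The summands of $Y_n$ are independent, centred and bounded by $\delta_n\to0$. By Lemma \ref{sums},
\[
\Var Y_n=\frac1{\alpha(n)}\Bigl(\sum_{i\ge1}v_f(np_i)+O(M)\Bigr)\to V .
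\]
So $Y_n\Rightarrow\N_{0,V}$ by Lindeberg's theorem. (To have finite rows, cut each series where the remaining variance is below $1/n$.)

Let $H=\sum_{i\le M}\Pi_i$ and $T=\sum_{i>M}\Pi_i$. Given $H+T=n$, the sequence $(\Pi_i)$ is distributed as $(J_i(n))$. Since $H$ is independent of $(T,Y_n)$, every Borel function $\varphi\ge0$ satisfies
\begin{equation}\label{key}
\E\varphi(X_n)=\frac{\E\bigl[\varphi(Y_n)\,\I(H=n-T)\bigr]}{\Prob(H+T=n)}
\le\frac{\max_j\Prob(H=j)}{\Prob(H+T=n)}\;\E\varphi(Y_n).
\end{equation}
The largest atom of the Poisson law with mean $\lambda$ is at $\lfloor\lambda\rfloor$, and by Stirling's formula its mass is asymptotic to $(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. The Poisson variables $H+T$ and $H$ have means $n$ and $n(p_1+\ldots+p_M)\sim n$. Hence the last fraction in (\ref{key}) tends to $1$.

Taking for $\varphi$ the indicator of a closed set $F$, we get
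\[
\limsup\Prob(X_n\in F)\le\limsup\Prob(Y_n\in F)\le\N_{0,V}(F),
\]
so $X_n\Rightarrow\N_{0,V}$ by the portmanteau theorem. Taking $\varphi(x)=x^2$, we see that $\E X_n^2$ is bounded. The $X_n$ are therefore uniformly integrable, and $\E X_n\to0$. \eop

This completes the proof of asymptotic normality. Karlin's variance asymptotics and SLLNs were not needed, but the same inequality gives them too.

\begin{Corollary}\label{cor3}
Under (\ref{regular}), $\Var S_n(f)/\alpha(n)\to K(v_f)$, and $S_n(f)/\alpha(n)\to K(g_f)$ almost surely.
\end{Corollary}

{\it Proof.} Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\pm Y_n}\le\exp(\Var Y_n)$ once $\delta_n\le1$. By (\ref{key}), $\E e^{|Z_n|}=O(1)$. Thus the $Z_n^2$ are uniformly integrable, which gives the first claim. Also $\Prob(|Z_n|>2\ln n)=O(n^{-2})$, so $Z_n=o(\sqrt{\alpha(n)})$ almost surely by the Borel--Cantelli lemma. Lemma \ref{sums} now gives the second claim. \eop

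In particular, the estimators of Section 3 are strongly consistent under (\ref{regular}) alone, and the solutions chosen in the proof of Corollary \ref{cor1} converge to $\theta$ almost surely.

\bigskip

\footnotesize

{\sc Antonelli, S., Regoli, G.}, 2005. On the Poisson-binomial relative error. Statist. Probab. Lett. 71, 249--256.

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Bingham, N. H., Goldie, C. M., Teugels, J. L.}, 1987. Regular Variation. Cambridge University Press.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett. 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. Asymptotically normal estimators for Zipf's law. arXiv:1706.01419. Journal version: Sankhya A 81 (2019), 482--492.

{\sc D\"umbgen, L., Samworth, R. J., Wellner, J. A.}, 2021. Bounding distributional errors via density ratios. Bernoulli 27, 818--852.

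{\sc Durieu, O., Wang, Y.}, 2016. From infinite urn schemes to decompositions of self-similar Gaussian processes. Electron. J. Probab. 21, paper 43.

{\sc Garza, J., Wang, Y.}, 2024. A functional central limit theorem for weighted occupancy processes of the Karlin model. arXiv:2412.02160.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surv. 4, 146--171.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Ohannessian, M. I., Dahleh, M. A.}, 2012. Rare probability estimation under regularly varying heavy tails. Proc. 25th Annual Conference on Learning Theory, PMLR 23, 21.1--21.24.

{\sc Zakrevskaya, N. S., Kovalevskii, A. P.}, 2001. One-parameter probabilistic models of text statistics. Sib. Zh. Ind. Mat. 4:2, 142--153 (in Russian).

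{\sc Zipf, G. K.}, 1949. Human Behavior and the Principle of Least Effort. Addison-Wesley.

\end{document}
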